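# Minimizing Value-at-Risk with Options on Many Assets: An Algorithm and Its Exact Limit

Claude

*Autonomous unpublished manuscript*

JEL No. G13, C61

## ABSTRACT

This paper studies how to choose a menu of single-asset options to minimize the Value-at-Risk (VaR) of many correlated exposures. Prices have a Gaussian copula with any correlation matrix, and any marginal distributions with finite third moments. This includes the multi-asset Black–Scholes model. Positions may be long or short, at any strikes, subject to position limits and linear constraints.

We show that every hedged payoff is close in distribution to a function of a fixed set of principal factors plus independent normal noise. The number of factors depends only on the accuracy. This gives a randomized algorithm, polynomial-time for each fixed ε, whose hedge has a VaR at level 2α+ε no greater than the minimal VaR at level α, up to ε times a risk scale. For long Black–Scholes exposures with bounded hedge ratios and volatilities in a fixed range, the scale is at most a constant times the larger of the hedged and unhedged standard deviations.

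The factor 2 is the exact threshold. With divisional budgets no smaller factor is attainable unless NP = RP, even for long puts in the Black–Scholes model. With a single budget the same holds under the Small Set Expansion Hypothesis. The doubling disappears if the institution may add an independent, fair, normally distributed bet.

## 1 Introduction

Ahn, Boudoukh, Richardson and Whitelaw (1997), hereafter ABRW, asked how an institution should spend a fixed budget on options in order to reduce its VaR. They solved the problem for one lognormal exposure and one put. Their conclusion lists non-normal distributions among the open directions, and singles out the choice of a menu of options on several correlated exposures.

The menu problem is of a different kind. With one asset and a hedge ratio below one, the hedged payoff is increasing in the price, so the scenario that determines the VaR is known in advance. With many assets the critical scenarios move with the hedge. VaR need not be convex in the positions, and exhaustive search takes time exponential in their number.

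Earlier work has changed either the objective or the setting. Deelstra, Vanmaele and Vyncke (2010) choose a single put on a sum of assets. Rockafellar and Uryasev (2000), Nemirovski and Shapiro (2006) and Capiński (2015) work with convex upper bounds on VaR. Sung and Pirvu (2026) minimize a Cornish–Fisher approximation. For an arbitrary list of scenarios, portfolio choice under VaR is NP-hard (Benati and Rizzi (2007)), but that result does not address the Black–Scholes model. The closest algorithms with guarantees against the true optimum are the stochastic knapsack schemes of Li and Yuan (2013) and De (2018), which assume independent risks.

We determine how well the VaR problem itself can be solved in polynomial time. Two assumptions are central. Dependence is described by a Gaussian copula, with no restriction on the correlation matrix. Each instrument is a Lipschitz function of one price, as puts, calls and forwards are. We also require finite third moments and position limits. Errors are measured against a risk scale defined in Section 2. There are three results.

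First, all hedged payoffs have approximately the same form: a function of certain principal factors plus independent normal noise. The factors are determined by the correlations, exposures and position limits. They do not depend on the budget, the strikes or the confidence level, and their number does not depend on the number of assets.

Second, a search over convex programs finds a hedge whose VaR at level $2\alpha+\varepsilon$ matches the optimal VaR at level $\alpha$, up to $\varepsilon$ times the risk scale. The running time is a function of $\varepsilon$ times a fixed polynomial in the size of the problem. If an independent fair normal bet may be added, $2\alpha+\varepsilon$ improves to $\alpha+\varepsilon$.

Third, the factor 2 cannot be lowered unless NP = RP. This holds for long puts on lognormal assets of equal volatility when divisions of the firm have separate budgets. With a single budget, some factor above 1 is unattainable unless NP = RP, and the Small Set Expansion Hypothesis extends this to every factor below 2.

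These results locate the difficulty in VaR management. A VaR minimizer sometimes gains by making its residual risk as *large* as possible. At any fixed accuracy, that is the only intractable part of the problem.

Several ingredients are borrowed. Approximate factor structures go back to Chamberlain and Rothschild (1983), and conditioning on systematic factors is standard in credit risk (Gordy (2003)). Our normal approximation uses the second-order Poincaré method of Chatterjee (2009). De, Diakonikolas and Servedio (2014) use a related split into leading eigendirections and a normal remainder for a fixed number of quadratic polynomials. Here one split serves a whole polytope of option books. The hardness proof builds on the difficulty of maximizing a norm over a polytope (Brieden (2002)), and its use of small set expansion parallels that of Chan, Papailiopoulos and Rubinstein (2016).

Section 2 sets out the model and describes the hedged distribution. Section 3 gives the algorithm and its limit. Section 4 illustrates the results, and Section 5 concludes. The longer proofs are in the Appendix.

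## 2 VaR Control with Many Exposures

Let $Z$ be a standard normal vector and let $a_1,\dots,a_n$ be unit vectors. Put $X_i=a_i\cdot Z$ and $\rho_{ij}=a_i\cdot a_j$. Prices at the hedging horizon are

$$S_i=T_i(X_i),$$

where each $T_i$ is nondecreasing. The Black–Scholes model is the case

$$T_i(x)=S_{i,0}\exp\big((\mu_i-\tfrac12\sigma_i^2)\tau+\sigma_i\sqrt\tau\,x\big).$$

Other choices allow skewness, fat tails or atoms. Write $\|\cdot\|_p$ for the $L^p$ norm. We assume that bounds $d_i\ge\|S_i-ES_i\|_3$ are given.

The unhedged exposure is $L=\sum_iw_iS_i$. The $j$th instrument on asset $i$ pays $\psi_{ij}(S_i)$, where $\psi_{ij}$ is 1-Lipschitz. Its premium may be included in $\psi_{ij}$ or, as in ABRW, left out. The hedged payoff is

$$V_h=L+\sum_{i,j}h_{ij}\psi_{ij}(S_i).$$

The hedge $h$ must lie in a nonempty rational polytope $H$, on which $\sum_j|h_{ij}|\le\ell_i$ for each $i$. Budgets and short-sale restrictions are among the inequalities that define $H$.

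Define

$$u_i=(|w_i|+\ell_i)d_i,\qquad R=\Big(\sum_{i,j}u_iu_j\rho_{ij}^2\Big)^{1/2},\qquad D(h)=R+\operatorname{sd}(V_h). \tag{1}$$

We assume $R>0$ and call $D(h)$ the *risk scale*. The gross size $\sum_i u_i$ would be a poor yardstick, since for a diversified book it can exceed the standard deviation by a factor of order $\sqrt n$. The scale (1) respects diversification.

**Proposition 1:** *Suppose that $w_i>0$, $\ell_i\le\lambda w_i$ and $d_i\le\lambda\operatorname{sd}(S_i)$ for all $i$. There is a constant $C(\lambda)$, independent of $n$, with the following properties.*

*(a) In the Black–Scholes model with $1/\lambda\le\sigma_i\sqrt\tau\le\lambda$, we have $R\le C(\lambda)\operatorname{sd}(L)$, whatever the correlations.*

*(b) For any marginals, if all $\rho_{ij}\ge0$, then $D(h)\le C(\lambda)\operatorname{sd}(L)$ for every $h\in H$.*

The proof is in Appendix A.4. The theorems below do not require these extra conditions.

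### 2.1 The Distribution of an Option Book

Consider the matrix

$$M=\sum_iu_i\,a_ia_i^{\top},$$

whose Hilbert–Schmidt norm is $R$. Let $Y\in\mathbb R^k$ collect the coordinates of $Z$ along its $k$ leading eigenvectors. (If necessary, pad $Z$ with unused coordinates.) Put

$$m_h(Y)=E[V_h\mid Y],\qquad s_h=\|V_h-m_h(Y)\|_2 .$$

The factor profile $m_h$ is affine in $h$, and the residual risk $s_h$ is convex in $h$.

Throughout, $N$ is a standard normal variable independent of $Z$, and $\Phi$ is its distribution function. We write $\operatorname{dist}(A,B)$ for the Wasserstein distance, the least value of $E|A-B|$ over all couplings of the two laws.

**Theorem 1:** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/2)$ there are an integer $k\le\delta^{-C}$ and a finite set $\mathcal F$ of functions on $\mathbb R^k$, both depending only on $\delta$, such that for every $h\in H$ and every $\Delta\ge D(h)$,*

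$$\operatorname{dist}\big(V_h,\;m_h(Y)+s_hN\big)\le\delta\Delta, \tag{2}$$

$$\min_{\varphi\in\mathcal F}\big\|m_h(Y)-EV_h-\Delta\varphi(Y)\big\|_2\le\delta\Delta. \tag{3}$$

*Each $\varphi\in\mathcal F$ is an affine function plus at most $\delta^{-C}$ positions in calls on linear indices of $Y$, with all parameters bounded by $\delta^{-C}$. The set $\mathcal F$ can be listed in time $\exp(\delta^{-C})$.*

The residual need not be small, and the assets need not be independent given $Y$. The theorem holds because, after smoothing, the gamma matrix of every admissible book lies between two fixed multiples of $M$. Outside the leading eigenspace no single direction carries much gamma, and this forces the residual to be nearly normal. Appendix A gives the proof.

### 2.2 The Objective

For a payoff $V$, let

$$q_\alpha(V)=\sup\{v:P(V<v)\le\alpha\},\qquad \mathrm{VaR}_\alpha(V)=L_0-q_\alpha(V),$$

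where $L_0$ is the initial value of the exposure. The institution would like to minimize $\mathrm{VaR}_\alpha(V_h)$ over $H$.

In measuring running time, we count an arithmetic operation, a normal draw, or an evaluation of $T_i$ or $\psi_{ij}$ as one step, and we treat spectral decompositions as exact. The input consists of $H$, $\rho$, $w$, $\ell$, $d$ and a bound on the absolute expected payoffs. All estimates below tolerate small rounding errors, so for Black–Scholes puts, calls and forwards the algorithm is also polynomial in the ordinary bit model.

## 3 Hedging VaR with a Menu of Options

### 3.1 An Approximate Solution to the Minimization Problem

**Theorem 2:** *Let $0<\alpha<1/2$ and $0<\varepsilon<1-2\alpha$. In the model of Section 2 there is a randomized algorithm that runs in time $\exp(C\varepsilon^{-C})$ times a fixed polynomial in the input size, with $C$ absolute, and does the following with probability at least $0.9$.*

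*(a) It finds $h^\circ\in H$ such that*

$$\mathrm{VaR}_{2\alpha+\varepsilon}(V_{h^\circ})\le\mathrm{VaR}_\alpha(V_h)+\varepsilon D(h)\quad\text{for every }h\in H.$$

*(b) It finds $h^\bullet\in H$ and $b^\bullet\ge0$ such that*

$$\mathrm{VaR}_{\alpha+\varepsilon}(V_{h^\bullet}+b^\bullet N)\le\mathrm{VaR}_\alpha(V_h)+\varepsilon D(h)\quad\text{for every }h\in H.$$

**Proof:** Apply Theorem 1 with $\delta=\varepsilon^2/72$.

*The candidates.* Since $\operatorname{sd}(V_h)\le\sum_i u_i\le\sqrt n\,R$, every risk scale lies between $R$ and $(1+\sqrt n)R$. Run through all triples $(\Delta,\varphi,s)$ with

$$\Delta=2^rR,\quad 0\le r\le\lceil\log_2(1+\sqrt n)\rceil,\qquad\varphi\in\mathcal F,\qquad s\in\{\delta,2\delta,\dots,\lceil1/\delta\rceil\delta\}.$$

For each triple consider the convex program

$$\max_{h\in H}\;EV_h\quad\text{subject to}\quad\|m_h-EV_h-\Delta\varphi\|_2\le\delta\Delta,\qquad s_h\le s\Delta. \tag{4}$$

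Appendix B shows how to compute one point of $H$ for each triple so that, with probability at least $0.95$, the following holds. Whenever (4) is feasible, the point misses its optimal value, and violates its two constraints, by at most $\delta\Delta$. These points are the candidates. We pair each with every bet size $b\in[0,\Delta]$ that is a multiple of $\delta\Delta$.

*Every hedge is matched by a candidate.* Fix $h\in H$. Choose $\Delta\in[D(h),2D(h))$, choose $\varphi$ as in (3), and choose $s$ with $s_h\le s\Delta\le s_h+\delta\Delta$. Then $h$ is feasible in (4). The corresponding candidate $\hat h$ satisfies

$$c:=EV_{\hat h}-EV_h\ge-\delta\Delta,\qquad\|m_{\hat h}-c-m_h\|_2\le3\delta\Delta,\qquad s_{\hat h}\le s_h+2\delta\Delta .$$

It follows that $\operatorname{sd}(V_{\hat h})\le\operatorname{sd}(V_h)+5\delta\Delta$, and so $D(\hat h)\le2\Delta$.

Let $b$ be $\sqrt{(s_h^2-s_{\hat h}^2)^+}$, rounded down to a multiple of $\delta\Delta$. Then

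$$\Big|\sqrt{s_{\hat h}^2+b^2}-s_h\Big|\le2\delta\Delta.$$

Apply (2) to $\hat h$ at scale $2\Delta$ and to $h$ at scale $\Delta$. Adding independent noise to both variables does not increase their distance, so

$$\operatorname{dist}(V_{\hat h}+bN-c,\;V_h)\le(2+3+2+1)\delta\Delta. \tag{5}$$

Under a suitable coupling, therefore,

$$E\big(V_h-(V_{\hat h}+bN)\big)^+\le9\delta\Delta\le18\delta D(h).$$

Put $v=q_\alpha(V_h)-\varepsilon D(h)$. Markov's inequality gives

$$P(V_{\hat h}+bN<v)\le\alpha+18\delta/\varepsilon=\alpha+\varepsilon/4. \tag{6}$$

The bet is independent of $V_{\hat h}$ and is nonpositive with probability at least $1/2$. Hence

$$P(V_{\hat h}<v)\le2\alpha+\varepsilon/2. \tag{7}$$

*Selection.* Estimate by simulation the distribution function of every candidate with each of its bet sizes. By the Dvoretzky–Kiefer–Wolfowitz inequality, all estimates can be made uniformly accurate to $\varepsilon/4$ with probability $0.95$, within the stated time.

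Let $h^\circ$ be the candidate with the largest empirical quantile at level $2\alpha+3\varepsilon/4$. By (7) that quantile is at least $v$. Thus $P(V_{h^\circ}<v)\le2\alpha+\varepsilon$, which proves (a). For (b), choose the pair with the largest empirical quantile at level $\alpha+\varepsilon/2$ and use (6). Neither choice depends on $h$. *Q.E.D.*

The hedges produced lie in $H$, so budgets and position limits are met exactly. The candidate list does not depend on $\alpha$, and one list serves every confidence level.

Part (b) is useful even to an institution that will not place side bets. Up to the stated tolerance, it provides a lower bound on the minimal VaR against which any proposed hedge can be judged. If the search returns $b^\bullet=0$, the hedge $h^\bullet$ is nearly optimal with no doubling of the level.

### 3.2 The Factor Two Cannot Be Reduced

Say that an algorithm *attains $(c,\varepsilon)$* if, with probability at least $0.9$, it returns $h^\circ\in H$ with

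$$\mathrm{VaR}_{c\alpha}(V_{h^\circ})\le\mathrm{VaR}_\alpha(V_h)+\varepsilon D(h)\quad\text{for every }h\in H.$$

Theorem 2 attains $(c,\varepsilon)$ in polynomial time for all fixed $c\in(2,1/\alpha)$ and $\varepsilon>0$.

**Theorem 3:** *Fix $0<\alpha<1/2$ and $\sigma>0$. Consider Black–Scholes markets with horizon 1, zero interest rate, common volatility $\sigma$ and a nonsingular correlation matrix. All exposures are long, at most one put is offered on each asset, and hedge ratios lie in $[0,1]$. Assume NP $\ne$ RP.*

*(a) Suppose that the assets are partitioned into divisions with separate budgets. For every $c\in[1,2)$ there is $\varepsilon>0$ such that no randomized polynomial-time algorithm attains $(c,\varepsilon)$. This holds even when all drifts are zero.*

*(b) Suppose that there is a single budget and that drifts are unrestricted. The same conclusion holds for every $c\in[1,c_0)$, where $c_0>1$ is an absolute constant. Under the Small Set Expansion Hypothesis it holds for every $c\in[1,2)$.*

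The assumption NP $\ne$ RP says that NP-hard problems have no efficient randomized algorithms with one-sided error. The Small Set Expansion Hypothesis is stated in Appendix C, which contains the proof.

## 4 An Illustration

### 4.1 The Risk Scale

Take 400 assets with $u_i=1$ and common correlation $0.05$. The gross size of the book is 400. A sum of unit-variance normal risks with these correlations has standard deviation 91.5, while $R=\sqrt{799}\approx28.3$. If the assets are independent, both figures equal 20. The tolerance in Theorem 2 thus shrinks as the book becomes better diversified.

### 4.2 The Source of the Factor Two

Take ABRW's parameters: an initial price of 100, $\mu=0.10$, $\sigma=0.15$ and $\tau=1$. A full hedge struck at 85.39 leaves the payoff exactly at that floor with probability 5%. A target just above the floor is therefore missed with probability about 5%.

Now add independent normal noise that is small relative to the asset's risk but large relative to the gap between floor and target. About half of the mass at the floor moves above the target, and the shortfall probability falls to about 2.5%.

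If such noise can be obtained only by arranging the hedges of other assets, the institution must maximize a variance over its feasible set. Program (4) can cap residual risk, because a cap is a convex constraint. It cannot force residual risk to be large, and Theorem 3 shows that, in the worst case, no efficient method can.

## 5 Conclusion

Under a Gaussian copula with finite third moments and position limits, every book of single-asset options is described approximately by its mean, a profile on a bounded number of factors, and one residual variance. This reduces the menu problem posed by ABRW to a search over convex programs. The cost is a small tolerance and a doubling of the tail probability. For general linear constraints the doubling is unavoidable unless NP = RP.

The results have limits. Our bound on the number of programs grows very quickly as $\varepsilon$ falls, so Theorem 2 establishes tractability at fixed accuracy and is not a ready numerical method. The hard instances are specially constructed, and the tolerance in Theorem 3 is small. Options on arithmetic baskets and non-Gaussian copulas are not covered. It also remains open whether the single-budget threshold can be shown to equal 2 from NP $\ne$ RP alone.

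## Appendix

## A The Distribution of the Hedged Payoff

We use Mehler's formula. If $f$ and $g$ have coefficients $\hat f_r$ and $\hat g_r$ in the orthonormal Hermite basis, then

$$E[f(X_i)g(X_j)]=\sum_{r\ge0}\hat f_r\hat g_r\rho_{ij}^r .$$

In particular, if each $e_i$ is orthogonal to $1$ and $x$, then

$$\Big\|\sum_ie_i(X_i)\Big\|_2^2\le\sum_{i,j}\|e_i\|_2\|e_j\|_2\,\rho_{ij}^2. \tag{8}$$

We also use the Gaussian Poincaré inequality, $\operatorname{Var}f(Z)\le E|\nabla f(Z)|^2$.

To prove Theorem 1, set

$$\eta=\delta/4,\qquad\Lambda=2^{16}\eta^{-14},\qquad k=\lceil(2\Lambda/\eta)^8\rceil.$$

### A.1 Smoothing

**Lemma 1:** *For each $h\in H$ there is a function $G(z)=\sum_ig_i(a_i\cdot z)$, with smooth $g_i$, such that*

$$|g_i''|\le\Lambda u_i,\qquad\|V_h-G(Z)\|_2\le\eta R,\qquad EG=EV_h,\qquad E[ZG]=E[ZV_h].$$

**Proof:** Write $V_h=\sum_iF_i(T_i(X_i))$, where $F_i$ has Lipschitz constant at most $|w_i|+\ell_i$. Terms with $u_i=0$ are constant. For any other term, translation and scaling reduce us to the case in which $ET(N)=0$, $\|T(N)\|_3\le1$, $F(0)=0$ and $F$ is 1-Lipschitz. This corresponds to $u_i=1$.

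Let $T^B$ be $T$ truncated at $\pm B$, where $B=4/\eta^2$, and put $f=F\circ T^B$. Then

$$\|F\circ T-f\|_2^2\le E\big[T^2;|T|>B\big]\le1/B=\eta^2/4.$$

We have $|f|\le B$. Since $T$ is monotone, $f$ has total variation at most $2B$.

Let $g^0(x)=Ef(x+tN)$ with $t=\eta^2/(8B^2)$. Then

$$|(g^0)''|\le Bt^{-2}E|N^2-1|\le Bt^{-2}=\Lambda.$$

Also $\int|f-g^0|\,dx\le2Bt$ and $|f-g^0|\le2B$. The normal density is below $1/2$, so

$$\|f-g^0\|_2^2\le2B^2t=\eta^2/4.$$

Obtain $g$ by adding to $g^0$ the orthogonal projection of $F\circ T-g^0$ on the affine functions. This leaves the second derivative unchanged and does not increase the error.

After undoing the scaling, the errors $e_i=F_i\circ T_i-g_i$ are orthogonal to $1$ and $x$, and $\|e_i\|_2\le\eta u_i$. Inequality (8) gives the bound on $V_h-G$. Finally, $E[Ze_i(X_i)]=a_iE[X_ie_i(X_i)]=0$. *Q.E.D.*

### A.2 The Residual Is Nearly Normal

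Write $Z=(Y,W)$ in the eigenbasis of $M$. The squares of the eigenvalues sum to $R^2$. Hence the largest eigenvalue is at most $R$, and those after the $k$th are at most $R/\sqrt k$.

The Hessian of $G$ is $\sum_ig_i''a_ia_i^\top$. By the Cauchy–Schwarz inequality,

$$|x^\top(\nabla^2G)\,y|\le\Lambda\,(x^\top Mx)^{1/2}(y^\top My)^{1/2}.$$

Taking $x$ in the space of $W$ and $y$ arbitrary shows that $\nabla_WG$, as a function of the whole vector $(Y,W)$, is Lipschitz with constant

$$\omega=\Lambda Rk^{-1/4}.$$

Next, $\|\nabla^2G\|_{\mathrm{HS}}^2=\sum_{i,j}g_i''g_j''\rho_{ij}^2\le\Lambda^2R^2$, and $|E\nabla G|=|E[ZV_h]|\le\operatorname{sd}(V_h)$. The Poincaré inequality, applied to each component of $\nabla G$, gives

$$(E|\nabla G|^2)^{1/2}\le\operatorname{sd}(V_h)+\Lambda R\le\Lambda\Delta. \tag{9}$$

Put $\bar G=E[G\mid Y]$, $U=G-\bar G$ and $s=\|U\|_2$. Let $W'$ be an independent copy of $W$, let $W_r=rW+\sqrt{1-r^2}\,W'$, and define

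$$\Gamma=\int_0^1\nabla_WG(Y,W)\cdot\nabla_WG(Y,W_r)\,dr .$$

The Gaussian covariance identity states that

$$\operatorname{Cov}\big(f_1(W),f_2(W)\big)=\int_0^1E\big[\nabla f_1(W)\cdot\nabla f_2(W_r)\big]\,dr .$$

Applied conditionally on $Y$, it shows that for every $C^1$ function $f$ with bounded derivative,

$$E[Uf(U)\mid Y]=E[\Gamma f'(U)\mid Y]. \tag{10}$$

In particular $E\Gamma=s^2$.

The map $(Y,W,W')\mapsto(Y,W_r)$ is 1-Lipschitz. The integrand defining $\Gamma$ therefore has a gradient of length at most

$$\omega\big(|\nabla_WG(Y,W)|+|\nabla_WG(Y,W_r)|\big).$$

By (9) and the Poincaré inequality in $(Y,W,W')$,

$$E|\Gamma-s^2|\le2\omega\Lambda\Delta\le2\Lambda^2\Delta^2k^{-1/4}\le\eta^2\Delta^2/2. \tag{11}$$

Suppose $s>0$. By Stein's lemma, for every 1-Lipschitz $\phi$ there is a $C^1$ function $f$ with $|f'|\le1/s$ and

$$s^2f'(x)-xf(x)=\phi(x)-E\phi(sN)$$

(Chen, Goldstein and Shao (2011), Lemma 2.4, after scaling). Apply this, conditionally on $Y$, to the function $x\mapsto\phi(\bar G+x)$. Equations (10) and (11) give

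$$|E\phi(G)-E\phi(\bar G+sN)|\le\eta^2\Delta^2/(2s).$$

By Kantorovich duality, this bounds $\operatorname{dist}(G,\bar G+sN)$. That distance is also at most $2s$, which covers the case $s=0$. The geometric mean of the two bounds is $\eta\Delta$.

By Lemma 1, each of $\|V_h-G\|_2$, $\|m_h-\bar G\|_2$ and $|s_h-s|$ is at most $\eta R$. The total error is at most $4\eta\Delta=\delta\Delta$, which proves (2).

### A.3 The Factor Profiles

Let $p_i\in\mathbb R^k$ be the component of $a_i$ along the factors. The sum $\sum_iu_i|p_i|^2$ equals the sum of the $k$ leading eigenvalues of $M$, so it is at most $\sqrt k\,R$.

Averaging over $W$ preserves the bound on second derivatives. Hence

$$\bar G=\sum_i\chi_i(\theta_i\cdot Y),\qquad|\theta_i|=1,\qquad|\chi_i''|\le\Lambda u_i|p_i|^2 .$$

Taylor's formula gives

$$\chi_i(x)=\chi_i(0)+\chi_i'(0)x+\int_0^\infty\big[\chi_i''(z)(x-z)^++\chi_i''(-z)(-x-z)^+\big]\,dz .$$

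Thus $\bar G-EG$ is an affine function of $Y$ plus an integral of the payoffs

$$\xi_{\theta,z}=e^z(\theta\cdot Y-z)^+,\qquad|\theta|=1,\quad z\ge0,$$

against a signed measure of total mass at most $Q\Delta$, where $Q=2\Lambda\sqrt k$. The inequalities $x^+\le e^x$ and $x^+\le e^{2x}$ give

$$\|\xi_{\theta,z}\|_2\le\min(e,\,e^{4-z}).$$

The affine part consequently has $L^2$ norm, and hence coefficients, at most $(2+eQ)\Delta$.

We now use Maurey's sampling argument, as in Barron (1993). Draw $q=\lceil(eQ/\eta)^2\rceil$ payoffs independently from the normalized absolute value of the measure. Their signed average, multiplied by the total mass, is an unbiased estimate of the integral. Its expected squared $L^2$ error is at most $e^2Q^2\Delta^2/q$. Some draw therefore has error at most $\eta\Delta$. Discarding the terms with $e^z>e^4Q/\eta$ costs at most another $\eta\Delta$.

After division by $\Delta$, what remains is an affine function plus at most $q$ call positions. The number and the sizes of its parameters are bounded by a fixed power of $1/\delta$. So is its Lipschitz constant as a map from parameters to $L^2$.

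Rounding the parameters to a grid of mesh $\delta^{C'}$, for a large absolute constant $C'$, therefore costs at most a further $\eta\Delta$. Let $\mathcal F$ consist of all functions with parameters on this bounded grid. It can be listed in the stated time. Adding the error $\|m_h-\bar G\|_2\le\eta\Delta$ proves (3), and with it Theorem 1. *Q.E.D.*

### A.4 Proof of Proposition 1

Let $c_{ir}$ be the Hermite coefficients of $w_iT_i$. Then

$$\operatorname{Var}L=\sum_{r\ge1}\sum_{i,j}c_{ir}c_{jr}\rho_{ij}^r,$$

and every inner sum is a variance, hence nonnegative.

For (a), put $\nu_i=\sigma_i\sqrt\tau$. Then

$$c_{i2}=w_iE[S_i]\,\nu_i^2/\sqrt2,\qquad\operatorname{sd}(S_i)=E[S_i]\sqrt{e^{\nu_i^2}-1}.$$

So $c_{i2}\ge u_i/C(\lambda)$, and the term $r=2$ gives the claim.

For (b), put $B_i=|T_i(N)-T_i(0)|$. Monotonicity gives $c_{i1}=w_iE[|N|B_i]$. We have $\|B_i\|_2\ge\operatorname{sd}(S_i)$. We also have $\|B_i\|_3\le2d_i$, because a median lies within one standard deviation of the mean. Hölder's inequality gives

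$$EB_i^2\le\big(E[|N|B_i]\big)^{1/8}\,\|B_i\|_3^{15/8}\,\big(E|N|^{-1/2}\big)^{1/4}.$$

Hence $c_{i1}\ge u_i/C(\lambda)$. The term $r=1$ now shows that $\sum_{i,j}u_iu_j\rho_{ij}\le C(\lambda)^2\operatorname{Var}L$. When all $\rho_{ij}\ge0$, the left side dominates $R^2$, and by Mehler's formula it also dominates $\operatorname{Var}V_h$. *Q.E.D.*

## B Solving the Convex Programs

Let $V_h'$ be the hedged payoff evaluated at $(Y,W')$. Then

$$s_h^2=\tfrac12E(V_h-V_h')^2,$$

$$\|m_h-EV_h-\Delta\varphi\|_2^2=E\big[(V_h-EV_h-\Delta\varphi)(V_h'-EV_h-\Delta\varphi)\big].$$

A fresh independent copy of $V_h$ can stand in for each occurrence of $EV_h$ on the right.

Both expressions are positive semidefinite quadratic forms in the variables $1$ and $h_{ij}/\ell_i\in[-1,1]$, where instruments with $\ell_i=0$ are omitted. Each centered payoff $\ell_i\psi_{ij}(S_i)$ has $L^3$ norm at most $2u_i\le2R$. The coefficients of the forms are therefore means of products whose $L^{3/2}$ norms are at most $\Delta^2$ times a polynomial in $n$ and $1/\delta$.

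By von Bahr and Esseen (1965), the average of $q$ independent centered copies of a variable has $L^{3/2}$ norm at most $2q^{-1/3}$ times that of one copy. Estimate the coefficients and the expected payoffs by simulation. Then replace each estimated matrix by the nearest positive semidefinite one.

Write

$$e(h)=\max\big\{\|m_h-EV_h-\Delta\varphi\|_2-\delta\Delta,\;\;s_h-s\Delta\big\},\qquad\zeta=\delta\Delta/4.$$

The simulation yields an affine estimate $\hat a$ of $EV_h$ and a convex estimate $\hat e$ of $e$. By Markov's inequality and a union bound, within the time allowed we can make both accurate to $\zeta$, on all of $H$ and for all triples, with probability $0.95$.

Put $K=1+(\max_H\hat a-\min_H\hat a)/\zeta$. The ellipsoid method (Grötschel, Lovász and Schrijver (1988)) finds in polynomial time a point $\hat h\in H$ that minimizes the convex function

$$-\hat a(h)+K\big(\hat e(h)-\zeta\big)^+$$

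to within $\zeta$. The penalty vanishes at every $h$ that is feasible in (4). Comparing $\hat h$ with any such $h$ gives $\hat a(\hat h)\ge\hat a(h)-\zeta$ and $\hat e(\hat h)\le2\zeta$. Thus $EV_{\hat h}\ge EV_h-3\zeta$ and $e(\hat h)\le3\zeta$, as required.

## C Proof of Theorem 3

### C.1 Maximizing a Variance

Fix constants $A\ge1$ and $\gamma\in(0,1)$, with $\gamma^2$ rational. An instance of the *variance problem* has two parts:

- vectors $y_1,\dots,y_p$ with rational inner products and $\sum_{j,j'}|y_j\cdot y_{j'}|\le A^2$;
- a partition of the indices into groups $I$, with integer quotas $0\le k_I\le|I|$.

Let

$$\mathcal P=\Big\{x\in[0,1]^p:\sum_{j\in I}x_j=k_I\text{ for all }I\Big\},\qquad y(x)=\sum_jx_jy_j .$$

The task is to distinguish $\max_{\mathcal P}|y(x)|\ge1$ from $\max_{\mathcal P}|y(x)|\le\gamma$.

**Lemma 2:** *The variance problem is NP-hard, for a suitable constant $A$, in each of the following cases:*

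*(i) for every $\gamma$, with many groups;*

*(ii) for some $\gamma$, with one group;*

*(iii) for every $\gamma$, with one group, under the Small Set Expansion Hypothesis.*

**Proof:** (i) An instance of Label Cover is a biregular bipartite graph on $\mathcal U\cup\mathcal V$, with a map $\pi_{vu}$ from $\{1,\dots,A\}$ to itself on each edge. A labeling satisfies an edge if $\pi_{vu}$ sends the label of $v$ to that of $u$. For every $\gamma$ there is an $A$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\gamma^2$ of the edges can be satisfied (Arora et al. (1998), Raz (1998); see Feige (1998) for regularity).

Let $d$ be the degree on $\mathcal U$. For each $v\in\mathcal V$ form a group with quota 1, consisting of the vectors

$$y_{v,l}=\frac1{d\sqrt{|\mathcal U|}}\sum_{u\sim v}\mathbf e_{u,\pi_{vu}(l)},\qquad l=1,\dots,A,$$

where the $\mathbf e$'s are orthonormal. All inner products are nonnegative, and their sum is $|\sum y_{v,l}|^2\le A^2$.

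A point $x\in\mathcal P$ describes a random labeling of $\mathcal V$. Let $p_u$ be the distribution of the label that a random neighbor projects onto $u$. Then $|y(x)|^2$ is the average of $|p_u|^2$ over $u$. A satisfying labeling makes this average 1. In general it is at most the average of $\max_lp_u(l)$. The latter is the expected fraction of edges satisfied when each $u$ takes its most likely label, so it is at most $\gamma^2$ in the negative case.

(ii) There are rational constants $0<c_2<c_1$ for which it is NP-hard to tell whether the largest cut of a multigraph contains at least a fraction $c_1$ of its edges or at most a fraction $c_2$ (Håstad (2001)).

Let the graph have $e$ edges. Let $y_{v,\pm}$ be plus or minus the column of vertex $v$ in the signed incidence matrix, divided by $2\sqrt{c_1e}$. Take one group, with quota equal to the number of vertices. With $z_v=x_{v,+}-x_{v,-}\in[-1,1]$,

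$$|y(x)|^2=\frac1{4c_1e}\sum_{\text{edges }uv}(z_u-z_v)^2 .$$

Every sign vector $z$ is attainable. By convexity the maximum is the largest cut fraction divided by $c_1$. We may take $\gamma^2=c_2/c_1$ and $A^2=4/c_1$.

(iii) The hypothesis of Raghavendra and Steurer (2010) concerns regular graphs on $\nu$ vertices with transition matrix $Q$. It states that for every $\eta>0$ there is $\delta>0$ such that, with $k=\delta\nu$, it is NP-hard to distinguish two cases:

- some set $S$ of $k$ vertices has $1_S^\top Q1_S\ge(1-\eta)k$;
- every such set has $1_S^\top Q1_S\le\eta k$.

We may assume $k\ge2$. Take one group with quota $k$, and put $y_v=Q\mathbf e_v/((1-\eta)\sqrt k)$. The inner products are nonnegative and sum to $1/((1-\eta)^2\delta)$. In the first case, $|y(1_S)|\ge1$ by Cauchy–Schwarz.

In the second case, convexity lets us consider only $x=1_S$ with $|S|=k$. Put $t=\eta^{1/3}$ and $B=S\cup\{Q1_S\ge t\}$. Then $k\le|B|\le2k/t$ and

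$$|Q1_S|^2\le tk+1_B^\top Q1_B .$$

A random $k$-subset of $B$ contains any given pair of its vertices with probability at least $t^2/8$. Hence $1_B^\top Q1_B\le8\eta k/t^2$. This gives $|y(1_S)|^2\le9\eta^{1/3}/(1-\eta)^2$, which is below $\gamma^2$ for small $\eta$. *Q.E.D.*

### C.2 From Variance to VaR

Define

$$c(\gamma)=\Phi(\gamma^{-1/3})/\Phi(\gamma^{1/3}).$$

This exceeds 1 for every $\gamma<1$ and increases to 2 as $\gamma\downarrow0$. Theorem 3 therefore follows from Lemma 2 and the next lemma.

**Lemma 3:** *Let $1\le c<c(\gamma)$. There is $\varepsilon>0$ such that a polynomial-time algorithm attaining $(c,\varepsilon)$ on the markets of Theorem 3(a) solves the variance problem with one-sided error. For instances with one group, the markets of Theorem 3(b) suffice.*

**Proof:** *The floor.* Every terminal price will have the form $\exp(\sigma X-\sigma^2/2)$ with $X$ standard normal. Initial prices are 1 for now, so all drifts are zero. The institution holds one unit of an asset with terminal price $S_0$, independent of all the others. A put with strike $K$ is offered on it.

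Put $\theta=\gamma^{1/3}$ and $\beta=P(S_0\le K)$. Since $c<c(\gamma)$ and $\alpha<1/2$, we can choose a rational $K$ with

$$\beta\Phi(\theta)<\alpha,\qquad\beta\Phi(1/\theta)>c\alpha .$$

For $t>0$ and $s\ge0$, let $B_s=\max(S_0,K)+tsN$. If $1\le s\le A$, then

$$P(B_s<K+t\theta)\le\beta\Phi(\theta)+P\big(0<S_0-K<t(\theta+A|N|)\big)<\alpha, \tag{12}$$

where we fix $t$ small enough for the last inequality to hold. If $s\le\gamma$, then

$$P(B_s<K+t\theta^2)\ge\beta\Phi(1/\theta)>c\alpha. \tag{13}$$

Both inequalities hold with a margin that does not depend on $s$. Put $g=t(\theta-\theta^2)/4$.

*The other assets.* Let $\kappa<1/(2A)$ be the reciprocal of a large integer, to be fixed below, and let $J=p/\kappa^4$. For every $j\le p$, every $r\le J$ and each sign, create an asset with

$$X_{jr\pm}=\pm\kappa\,y_j\cdot Z+\sqrt{1-\kappa^2|y_j|^2}\;\xi_{jr\pm},$$

where $Z$ and the $\xi$'s are independent and standard normal. The correlation matrix is rational and nonsingular.

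The institution holds $w$ units of each of these assets. A put with strike 1 is offered on each asset with sign $+$. All these puts have the same Black–Scholes price $P_1$. Let $h_{jr}\in[0,1]$ be their hedge ratios, and put $x_j=J^{-1}\sum_rh_{jr}$.

The first Hermite coefficient of the put payoff is a negative constant $-\pi_1$. Choose a rational $w$ with $|\pi_1wJ\kappa-t|\le t\kappa$.

*The budgets.* Call a hedge *full* if asset 0 is fully hedged and $x\in\mathcal P$.

With divisional budgets, give asset 0 the price of its put, and give the assets of group $I$ the budget $k_IJwP_1$. Full hedges are feasible, and any feasible $h$ can be increased to a full hedge $h'$.

With one group and a single budget, raise the initial price of asset 0 while keeping its terminal distribution fixed. This lowers its drift and the price $P_0$ of its put. Arrange that $P_0/P_1$ is rational and at most $g$, and set the budget to $P_0+k_IJwP_1$. Full hedges are again feasible. Any feasible $h$ becomes a full hedge $h'$ after we add puts and remove at most $P_0/P_1$ puts of strike 1, each of which pays at most 1.

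In both cases $h'$ can be computed from $h$ in polynomial time, and

$$V_h\le V_{h'}+g. \tag{14}$$

*The payoff of a full hedge.* Split the payoff on each asset other than asset 0 into its mean, its linear Hermite term and a remainder. The means add up to a number $\bar v$ that is the same for all full hedges. In the linear terms, the exposures of the $+$ and $-$ holdings to $Z$ cancel, and the puts contribute $-\pi_1wJ\kappa\,y(x)\cdot Z$.

By (8), the remainders and the linear terms in the $\xi$'s together have variance at most

$$Cw^2\big(2pJ+4J^2\kappa^4A^4\big)\le C'\kappa^2,$$

where the constants depend only on $\sigma$, $t$ and $A$. Since $|y(x)|\le A$, we obtain

$$V_h=\bar v+\max(S_0,K)-t\,y(x)\cdot Z+\mathcal E_h,\qquad\|\mathcal E_h\|_2\le C''\kappa. \tag{15}$$

Take $\ell_i=w_i$, and give all assets the same constant $d_i$. The same calculation then bounds $R$. Hence $D(h)\le D_0$ for all full hedges, with $D_0$ independent of the instance.

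Fix $\kappa$ so small that $P(|\mathcal E_h|>g)$ is below the margins in (12) and (13). This choice does not depend on the instance, so the market has polynomial size.

*The gap.* Suppose some $x\in\mathcal P$ has $|y(x)|\ge1$. By (12) and (15), a corresponding full hedge $h^*$ satisfies

$$q_\alpha(V_{h^*})\ge\bar v+K+t\theta-g .$$

Now let $h$ be feasible, and suppose its full version $h'$ has $|y(x')|\le\gamma$. By (13), (14) and (15),

$$q_{c\alpha}(V_h)\le\bar v+K+t\theta^2+2g=\bar v+K+t\theta-2g .$$

Take $\varepsilon=g/(2D_0)$. Run the algorithm, pass to the full version of its output, and accept if $|y(x')|>\gamma$. If $\max_{\mathcal P}|y|\ge1$, the two displays show that we accept whenever the algorithm succeeds. If $\max_{\mathcal P}|y|\le\gamma$, we never accept. *Q.E.D.*

## References

[1] Ahn, D.-H., J. Boudoukh, M. Richardson, and R. F. Whitelaw, 1997, "Optimal risk management using options", NBER Working Paper 6158. Published in *Journal of Finance* 54 (1999).

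[2] Arora, S., C. Lund, R. Motwani, M. Sudan, and M. Szegedy, 1998, "Proof verification and the hardness of approximation problems", *Journal of the ACM* 45.

[3] von Bahr, B., and C.-G. Esseen, 1965, "Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2", *Annals of Mathematical Statistics* 36.

[4] Barron, A. R., 1993, "Universal approximation bounds for superpositions of a sigmoidal function", *IEEE Transactions on Information Theory* 39.

[5] Benati, S., and R. Rizzi, 2007, "A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem", *European Journal of Operational Research* 176.

[6] Brieden, A., 2002, "Geometric optimization problems likely not contained in APX", *Discrete and Computational Geometry* 28.

[7] Capiński, M. J., 2015, "Hedging conditional value at risk with options", *European Journal of Operational Research* 242.

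[8] Chamberlain, G., and M. Rothschild, 1983, "Arbitrage, factor structure, and mean-variance analysis on large asset markets", *Econometrica* 51.

[9] Chan, S. O., D. Papailiopoulos, and A. Rubinstein, 2016, "On the approximability of sparse PCA", *Proceedings of COLT*.

[10] Chatterjee, S., 2009, "Fluctuations of eigenvalues and second order Poincaré inequalities", *Probability Theory and Related Fields* 143.

[11] Chen, L. H. Y., L. Goldstein, and Q.-M. Shao, 2011, *Normal Approximation by Stein's Method*, Springer.

[12] De, A., 2018, "Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack", *Proceedings of SODA*; arXiv:1712.00918.

[13] De, A., I. Diakonikolas, and R. Servedio, 2014, "Deterministic approximate counting for juntas of degree-2 polynomial threshold functions", *Proceedings of CCC*.

[14] Deelstra, G., M. Vanmaele, and D. Vyncke, 2010, "Minimizing the risk of a financial product using a put option", *Journal of Risk and Insurance* 77.

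[15] Feige, U., 1998, "A threshold of ln n for approximating set cover", *Journal of the ACM* 45.

[16] Gordy, M. B., 2003, "A risk-factor model foundation for ratings-based bank capital rules", *Journal of Financial Intermediation* 12.

[17] Grötschel, M., L. Lovász, and A. Schrijver, 1988, *Geometric Algorithms and Combinatorial Optimization*, Springer.

[18] Håstad, J., 2001, "Some optimal inapproximability results", *Journal of the ACM* 48.

[19] Li, J., and W. Yuan, 2013, "Stochastic combinatorial optimization via Poisson approximation", *Proceedings of STOC*.

[20] Nemirovski, A., and A. Shapiro, 2006, "Convex approximations of chance constrained programs", *SIAM Journal on Optimization* 17.

[21] Raghavendra, P., and D. Steurer, 2010, "Graph expansion and the unique games conjecture", *Proceedings of STOC*.

[22] Raz, R., 1998, "A parallel repetition theorem", *SIAM Journal on Computing* 27.

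[23] Rockafellar, R. T., and S. Uryasev, 2000, "Optimization of conditional value-at-risk", *Journal of Risk* 2.

[24] Sung, K., and T. A. Pirvu, 2026, "Optimal option portfolios for skew-elliptical t returns", arXiv:2601.07991.
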